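# A Sharp Logarithmic Law for Regulating Herding among Mean–Variance Investors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator who wants to undo herding usually observes neither how strongly investors imitate others nor what they would hold otherwise. We determine the welfare cost of this double asymmetry in a continuous-time regulator–leader–follower game. Followers have mean–variance preferences and value compensation additively. They privately know independent herd coefficients and Ornstein–Uhlenbeck hedging needs, which have known laws and are independent of returns. Over all dynamic mechanisms that no follower or group of followers can manipulate, the least welfare loss on a horizon $T$ is $\Gamma\log T+O(1)$. The constant $\Gamma$ is explicit for any number of followers and any smooth, nondegenerate imitation costs of bounded curvature. A quadratic fine around a quota attains this loss, and a Cramér–Rao-type inequality for incentive compatibility gives the matching lower bound. For one follower with quadratic deviation, constant policies lose order $T$, and pure transaction restrictions asymptotically lose at least twice the optimum. In that case we also find the optimal loss up to $O(1)$ when the prior is regular and compensation has a small unit cost.

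## 1. Introduction

Investors who herd move their portfolios toward those of others and away from what their own circumstances call for. This is hard to recognize from outside, because someone who stays close to an influential leader may be imitating or may simply have similar needs (Bikhchandani and Sharma, 2001). We ask how much of the welfare lost to herding any regulation can recover.

### 1.1 Optimal Investment under Herding

Wang and Zhao (2024) add to the portfolio problem of Merton (1969) a penalty for deviating from a leader, weighted by a herd coefficient. Wang and Zhao (2026) introduce a regulator who does not know this coefficient. A single follower reports it and receives a constant policy that offsets it, together with compensation. They leave larger markets and costly compensation for future work.

Their regulator knows the follower's rational portfolio, and so could in principle prescribe it. In practice that portfolio also depends on changing private circumstances, such as non-traded risks (Lo, Mamaysky and Wang, 2004). Regulation must then let investors respond to their circumstances while stopping them from using that freedom to herd.

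### 1.2 Financial Regulation and Mechanism Design

Jackson and Sonnenschein (2007) show that quotas linking many decisions can overcome incentive constraints. The idea of neutralizing an unknown bias with a budget is due to Frankel (2014, 2016), who proves max–min and approximate optimality results without transfers. Softening a quota with payments goes back to Roberts and Spence (1976). Meeting a budget online costs order $\log T$ in nonstrategic allocation problems (Lueker, 1998; Bray, 2019). In a different quadratic game, with a fixed affine incentive rule, Güçlü, Bose and Başar (2026) obtain logarithmic regret against a myopic follower and linear regret against one with a linear manipulation budget.

These works do not identify the best regulation of herding, and three difficulties stand in the way. First, private information consists of a persistent coefficient and a whole stochastic path. Second, a lower bound must cover every use of reports, disclosure, randomization and unbounded payments. Third, followers who imitate one another have linked incentives.

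We resolve these difficulties in the mean–variance model of Section 2. Our main result, Theorem 4, is that the least loss among mechanisms immune to individual and group manipulation is

$$\tfrac14\operatorname{tr}(B^{-1}A)\log T+O(1).$$

Here $A$ measures how much rational investors' deviations fluctuate, and $B$ measures how easily deviations can be changed. To our knowledge, neither the constant nor a logarithmic lower bound over all mechanisms with transfers was known. Section 4 evaluates the constant and, for one follower, treats simpler tools and costly compensation.

## 2. Problem Formulation

### 2.1 The Financial Market and the Leader

The horizon is $[0,T]$. A risk-free asset pays interest $r$. A risky asset has excess return $\nu$ and volatility $\sigma$, and is driven by a Wiener process $Z$. The leader has risk coefficient $\tilde\alpha$ and holds the Merton amount $\tilde\pi_t=\nu e^{r(t-T)}/(\tilde\alpha\sigma^2)$.

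### 2.2 The Followers

*The rational decision.* Follower $i\in\{1,\dots,n\}$ holds $\pi_{i,t}$ in the risky asset and privately observes a non-traded exposure $\xi_{i,t}$. The fund satisfies

$$dx_{i,t}=(rx_{i,t}+\nu\pi_{i,t})\,dt+\sigma(\pi_{i,t}+\xi_{i,t})\,dZ_t .$$

With a known risk coefficient $\alpha_i$, the follower's *risk-adjusted fund* is

$$\mathbb Ex_{i,T}-\frac{\alpha_i\sigma^2}{2}\,\mathbb E\int_0^Te^{2r(T-t)}(\pi_{i,t}+\xi_{i,t})^2dt. \tag{1}$$

For deterministic positions and exposures, this is the certainty equivalent under exponential utility. It is maximized by the rational decision $\pi^\circ_{i,t}=\nu e^{r(t-T)}/(\alpha_i\sigma^2)-\xi_{i,t}$. We measure the actual and rational decisions relative to the leader:

$$y_{i,t}:=\sqrt{\alpha_i}\,\sigma e^{r(T-t)}(\pi_{i,t}-\tilde\pi_t),\qquad m_{i,t}:=\sqrt{\alpha_i}\,\sigma e^{r(T-t)}(\pi^\circ_{i,t}-\tilde\pi_t).$$

Then (1) equals a constant minus $\frac12\mathbb E\int_0^T(y_{i,t}-m_{i,t})^2dt$. We assume that the $m_i$ are independent stationary Ornstein–Uhlenbeck processes, independent of $Z$:

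$$dm_{i,t}=-\beta_i(m_{i,t}-\bar m_i)\,dt+\sqrt{2\beta_i}\,s_i\,dW_{i,t},\qquad \beta_i,s_i>0 .$$

*The deviation.* Herding is described by $k$ deviations

$$\delta_j(y):=\int_0^Th_j(y_t)\,dt,\qquad j=1,\dots,k.$$

The map $h:\mathbb R^n\to\mathbb R^k$ is $C^3$ with bounded second and third derivatives, and no nontrivial linear combination of its components is constant. Each deviation belongs to one follower, who privately knows its *herd coefficient* $\eta_j$. The coefficients are independent of each other and of $(m,Z)$. Each has a bounded density on a compact interval in $(0,\infty)$.

For a group $S$ of followers, the subscript $S$ selects the components belonging to its members. With compensation $c_i\in\mathbb R$, follower $i$ maximizes

$$\mathbb E\Big[-\frac12\int_0^T(y_{i,t}-m_{i,t})^2dt-\eta_{\{i\}}\cdot\delta_{\{i\}}(y)+c_i\Big]. \tag{2}$$

The *basic model* has $n=k=1$ and $h(y)=y^2/2$, which is the deviation of Wang and Zhao (2026) up to scale. An imitation network is described by

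$$h_i(y)=\frac12\Big(y_i-\sum_{l\ne i}P_{il}y_l\Big)^2,\qquad P_{il}\ge0,\quad \sum_{l\ne i}P_{il}\le1, \tag{3}$$

where the remaining weight is on the leader.

### 2.3 The Regulator

*The social welfare.* Welfare is the total risk-adjusted fund. Until Section 4.3, compensation is a transfer that does not affect it. The welfare loss is therefore

$$\mathcal L:=\mathbb EL(y),\qquad L(y):=\frac12\int_0^T|y_t-m_t|^2dt .$$

The regulator observes positions and knows the laws of $\eta$ and $m$, but not their realizations. Observing either one would give zero loss, by prescribing $y=m$ or by paying each follower $\eta_{\{i\}}\cdot\delta_{\{i\}}$.

*The mechanism.* The regulator may commit to any procedure that collects messages, discloses information, restricts positions and pays compensation. A *mechanism* is such a procedure together with strategies prescribed for the followers. It induces a measurable map

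$$(\eta,m,\zeta)\mapsto(y,c),$$

where $\zeta$ contains $Z$ and all randomization and is independent of $(\eta,m)$. Decisions are *nonanticipating*: $y_t$ depends on $m$ only through its path up to time $t$. We require only that $\mathbb E[\int_0^T|y_t|^2dt+|c|\mid\eta]$ be bounded in $\eta$. The bound may depend on $T$ and on the mechanism.

### 2.4 The Overall Optimization Problem

A mechanism is *incentive compatible (IC) for a group $S$* if, for every $\eta_S$, its members cannot raise the sum of their objectives by pooling information and deviating jointly. For $n=1$ this is ordinary incentive compatibility.

It is *individually rational (IR)* if each follower's objective, given that follower's coefficients, is at least a given bounded outside option. In the basic model the outside option is the unregulated optimum. The regulator's problem is

$$\mathcal L_T^*:=\inf\{\mathcal L:\ \text{the mechanism is IR, and IC for every group}\}.$$

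Besides adding private exposures, we depart from Wang and Zhao (2026) in three respects.

- We use (1) for both the followers and the regulator. The unadjusted expected fund is unbounded over general mechanisms.
- Followers may overstate as well as understate their coefficients.
- A policy that lowers the herd coefficient by $u$ is treated as the payment $u\delta$. This agrees with their follower's problem, but we also keep the term in the IR and IC constraints.

## 3. The Optimal Decision and Mechanism

Let $J$ be the Jacobian of $h$, and define

$$\bar h:=\mathbb Eh(m_0),\qquad A:=\lim_{T\to\infty}\frac{\operatorname{Cov}\delta(m)}{T},\qquad B:=\mathbb E[J(m_0)J(m_0)^\top],\qquad \Gamma:=\frac14\operatorname{tr}(B^{-1}A).$$

Both matrices are positive definite. Throughout, $T$ is sufficiently large. Constants $C$ and terms $O(1)$ may depend on the model, but not on $T$ or the mechanism.

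### 3.1 The Followers' Response to a Soft Quota

The *soft quota* is the fine

$$\Psi(\delta):=\frac{|\delta-T\bar h|^2}{2\sqrt T}.$$

**Theorem 1.** *For every $\eta$, each nonanticipating decision that comes within $1$ of minimizing*

$$\mathbb E\big[L(y)+\eta\cdot\delta(y)+\Psi(\delta(y))\big] \tag{4}$$

*satisfies $\mathbb EL(y)\le\Gamma\log T+C$.*

Theorem 1 shows that a single fine, which uses only $T$ and $\bar h$, corrects every level of herding. To see where its scale comes from, replace $\sqrt T$ by $\tau$. Followers then fall short of the quota by about $\tau\eta$, which costs order $\tau^2/T$. They also offset random changes in their needs to stay near the quota, which costs about $2\Gamma\log(T/\tau)$. The choice $\tau=\sqrt T$ is the softest for which the first cost stays bounded.

### 3.2 The IR and IC Constraints

**Theorem 2.** *There is a mechanism that is IR and IC for every group, whose total compensation is a constant minus $\Psi(\delta(y))$, and for which $\mathbb E[L(y)\mid\eta]\le\Gamma\log T+C$ for every $\eta$.*

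Theorem 2 shows that the soft quota can be implemented with exact incentives. The mechanism uses finitely many trading dates and positions. A single follower makes no report and simply pays the fine. Several followers share it through the side payments of Csóka (2021), which refine those of Athey and Segal (2013).

We next derive a restriction that IC places on every mechanism.

**Theorem 3.** *Suppose a mechanism is IC for $S$, and let $\eta_j$ belong to a member of $S$. Put $D_j:=\mathbb E[\delta_j(y)\mid\eta_S]$ and $\ell:=\mathbb E[L(y)\mid\eta_S]$. For $1\le\tau\le T$ and a Lipschitz row-vector function $H$, let*

$$N_0=0,\qquad dN_t=\frac{H(m_{S,t})\,dW_{S,t}}{T+\tau-t},$$

*stopped when $|N|$ first reaches a given level in $(0,1]$. Then $D_j$ is nonincreasing in $\eta_j$, and at every interior point where the derivative exists,*

$$\big(\mathbb E[N_T\,\delta_j(y)\mid\eta_S]\big)^2\le\frac C\tau\Big(1+\sqrt{\ell/\tau}\Big)\Big|\frac{\partial D_j}{\partial\eta_j}\Big|. \tag{5}$$

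*The constant depends only on $H$ and the law of $m$.*

Theorem 3 shows that a mechanism which makes the deviation insensitive to the herd coefficient also makes it insensitive to the follower's true needs. Compensation does not appear in (5). The proof compares two misreporting strategies whose report distributions average to the truthful one, so all payments cancel.

The inequality has the form of the Cramér–Rao bound. It was suggested by the strong convexity estimates for optimal transport of Delalande and Mérigot (2023), although the proof does not use them.

### 3.3 The Regulator's Optimal Mechanism

For a group $S$, let $B_S$ be the principal submatrix of $B$ indexed by its deviations. Let $A_S$ be the long-run covariance, defined as for $A$, of

$$h^S(m_{S,t}):=\mathbb E[h_S(m_t)\mid m_{S,t}].$$

For a partition $\mathscr P$ of the followers, put $\Gamma_{\mathscr P}:=\frac14\sum_{S\in\mathscr P}\operatorname{tr}(B_S^{-1}A_S)$. The partition with one group gives $\Gamma$.

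**Theorem 4.** *Every mechanism that is IC for each group in $\mathscr P$ has $\mathcal L\ge\Gamma_{\mathscr P}\log T-C$. Consequently,*

$$\boxed{\ \mathcal L_T^*=\Gamma\log T+O(1).\ }$$

Theorem 4 shows that the soft quota is optimal up to an additive constant. Eliciting coefficients, adapting policies over time, controlling disclosure and conditioning payments on returns together yield at most a bounded further gain. The upper bound holds for every $\eta$ and the lower bound holds on average, so the same formula gives the minimax loss over $\eta$.

## 4. Impact of Regulation on Social Welfare

### 4.1 The Unavoidable Loss

**Theorem 5.**

1. *In the basic model,*
$$\Gamma=\frac{s^2}{8\beta}\cdot\frac{4\bar m^2+s^2}{\bar m^2+s^2}.$$
2. *If all followers share $\beta$ and $s$, $\bar m=0$, and the $h_j$ are linearly independent quadratic forms, then $\Gamma=ks^2/(8\beta)$. If moreover $h$ is given by (3), the partition into individuals has*
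$$\Gamma_{\mathscr P}=\frac{s^2}{8\beta}\sum_{i=1}^n\Big(1+\sum_{l\ne i}P_{il}^2\Big)^{-2}\ge\frac\Gamma4 .$$
3. *For one follower, the supremum of $\Gamma$ over all $k$ and all admissible $h$ is $\pi^2s^2/(12\beta)$.*

Theorem 5 shows that herding is more costly to regulate when private needs are large and persistent. In the setting of part 2, each private coefficient costs the same amount, whatever the network. Deterring only individual manipulation on the network (3) could lower the constant by a factor of at most four, and by almost nothing when each follower spreads attention over many others. By part 3, the leading constant for one follower stays bounded however many private parameters describe the herding.

### 4.2 Constant Policies and Transaction Restrictions

**Theorem 6.** *Consider the basic model.*

1. *Suppose the follower picks a pair $(u,v)$ from a menu at time zero, trades freely, and receives $u\delta(y)+v$. Under optimal responses, $\mathcal L\ge T/C$.*
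2. *Every IC mechanism with no compensation, or with constant compensation, has $\mathcal L\ge(2\Gamma-o(1))\log T$.*

Theorem 6 shows that both features of the soft quota are needed. Menus of constant policies leave a loss of the same order as no regulation. Transaction restrictions alone, however elaborate, asymptotically lose at least twice the optimum.

### 4.3 Costly Compensation

In the basic model, suppose each unit of compensation costs the regulator $\kappa$. Let $\eta\in[\underline\eta,\bar\eta]$ have distribution function $F$ and positive density $f$. We call the prior *regular* if the virtual coefficient $\varphi:=\eta+F/f$ of Baron and Myerson (1982) is $C^1$ with $\varphi'>0$ on this interval. Put $\omega:=\kappa\varphi/(1+\kappa)$.

**Theorem 7.** *For a regular prior there is $\kappa_0>0$ such that, uniformly in $\kappa\in[0,\kappa_0]$, the infimum of $\mathcal L+\kappa\,\mathbb Ec$ over IR and IC mechanisms is*

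$$\kappa T\bar h\Big(\mathbb E\frac{\varphi}{1+\omega}-\frac{\bar\eta}{1+\bar\eta}\Big)+2\Gamma\log\min\Big\{\sqrt T,\frac1\kappa\Big\}+O(1). \tag{6}$$

*It is attained up to $O(1)$ by compensation that is a concave function of $\delta(y)$.*

Theorem 7 shows that costly compensation leads the regulator to tolerate a residual herd coefficient $\omega(\eta)$. The first term in (6) is the classical cost of screening. The second is the additional cost of not observing the rational decision, and it stops growing once $T$ exceeds $\kappa^{-2}$.

## 5. Conclusion

For mean–variance followers with private herd coefficients and private Ornstein–Uhlenbeck hedging needs, the least loss among mechanisms that are IC for every group is $\Gamma\log T+O(1)$. A soft quota on cumulative deviation attains it. We have not determined the exact constant when interacting followers can deviate only individually. Unknown laws of hedging needs, and private information that predicts returns, lie outside the model.

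## Appendix A. Proof of Theorems

Write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $\beta=\operatorname{diag}(\beta_i)$ and $\Sigma=\operatorname{diag}(\sqrt{2\beta_i}s_i)$. Martingales refer to the filtration generated by $\eta$, $\zeta$ and the past of $m$. For $1\le\tau\le T$, put $w_t:=1/(T+\tau-t)$. This function is increasing, and

$$\int_0^tw_u^2\,du=w_t-w_0,\qquad\int_0^Tw_t\,dt=\log(T/\tau)+O(1).$$

By Taylor's formula, there is $K$ such that

$$|h(y)-h(m)-J(m)(y-m)|\le\tfrac K2|y-m|^2. \tag{7}$$

Hence a decision with expected loss $\ell$ satisfies

$$|\mathbb E\delta(y)-T\bar h|\le C(\sqrt{T\ell}+\ell), \tag{8}$$

and the same holds conditionally on $\eta_S$.

We also use the standard Poisson decomposition. Let $g$ be $C^2$, with $g$ and its first two derivatives of polynomial growth. Put $\bar g:=\mathbb Eg(m_0)$ and

$$\psi_g(x):=\int_0^\infty\big(\mathbb E[g(m_t)\mid m_0=x]-\bar g\big)dt,\qquad G_g:=(\nabla\psi_g)\Sigma .$$

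Since $m_t$ depends on $m_0$ through $e^{-\beta t}m_0$, the integrand and its first two derivatives decay exponentially in $t$ and grow polynomially in $x$. Thus $\psi_g$ has the regularity assumed of $g$, and Itô's formula gives

$$(g(m_t)-\bar g)\,dt=G_g(m_t)\,dW_t-d\psi_g(m_t). \tag{9}$$

If $g$ has bounded second derivatives, then $G_g$ is Lipschitz. By (9), the long-run covariance of $g(m_t)$ is $\mathbb E[G_gG_g^\top]$. In particular, $A=\mathbb E[G_hG_h^\top]$. A null vector of $A$ or $B$ would give a constant combination of the $h_j$, so both are positive definite.

### A.1 Theorem 1

Below, $J$, $G$ and $H$ are evaluated at $m_t$.

**Lemma A.** *Let $H$ be a matrix function of polynomial growth. Let $M_t=\int_0^tw_uH\,dW_u$ and $\Lambda_t=\lambda+M_t$, where $\lambda\in\mathbb R^k$. Then, for $p\ge2$,*

$$\Big\|\sup_{u\le t}|M_u|\Big\|_p\le C_pw_t^{1/2}, \tag{10}$$

$$\mathbb E\int_0^T|J^\top\Lambda_t|^2dt\le\operatorname{tr}\big(B\,\mathbb E[HH^\top]\big)\log\frac T\tau+C(1+T|\lambda|^2), \tag{11}$$

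$$\Big\|\int_0^T(JJ^\top-B)\Lambda_t\,dt\Big\|_2\le C(\log T+\sqrt T|\lambda|). \tag{12}$$

*Proof.* Stationarity and the Burkholder–Davis–Gundy inequality give (10). Itô's isometry gives

$$\mathbb E\int_0^T\Lambda_t^\top B\Lambda_t\,dt=T\lambda^\top B\lambda+\operatorname{tr}\big(B\,\mathbb E[HH^\top]\big)\int_0^T(w_t-w_0)\,dt .$$

Apply (9) to $g=JJ^\top$ and integrate by parts against $\Lambda\Lambda^\top$. The stochastic integrals have mean zero. The boundary terms, the drift of $\Lambda\Lambda^\top$ and the covariation give

$$\Big|\mathbb E\int_0^T\Lambda_t^\top(JJ^\top-B)\Lambda_t\,dt\Big|\le C(1+|\lambda|^2)+C\int_0^T\big(w_t^2+w_t(|\lambda|+w_t^{1/2})\big)dt.$$

The right side is at most $C(1+T|\lambda|^2)$, which proves (11).

For (12), integrate by parts against $\Lambda$ instead. In $L^2$, the boundary terms and the integral against $dM$ are $O(1+|\lambda|)$, and the covariation is $O(\log T)$. The remaining stochastic integral has squared norm at most $C\int_0^T(w_t+|\lambda|^2)dt$. ∎

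**Lemma B.** *Let $\sqrt T\le\tau\le T$, and let $\theta$ range over a bounded subset of $\mathbb R^k$. Take $H=B^{-1}G_h$ and $\lambda=B^{-1}\theta/\sqrt T$ in Lemma A. Then $y_t^\theta:=m_t-J^\top\Lambda_t$ satisfies*

$$\mathbb EL(y^\theta)\le2\Gamma\log(T/\tau)+C,\qquad\mathbb E\big|\delta(y^\theta)-T\bar h+\sqrt T\theta\big|^2\le C\tau .$$

*Proof.* The first bound is (11). By (7), (9), (10) and (12), up to an error of $L^2$ norm $O(\log T)$,

$$\delta(y^\theta)-T\bar h=\int_0^TG_h\,dW_t-\int_0^TB\Lambda_t\,dt=-\sqrt T\theta+\tau\int_0^Tw_tG_h\,dW_t .$$

The last step uses the stochastic Fubini theorem and $1-(T-t)w_t=\tau w_t$. The last term has second moment at most $C\tau$, and $\log^2T\le C\tau$. ∎

Completing the square shows that (4) differs by a constant from

$$\mathbb E\Big[L(y)+\frac{|\delta(y)-T\bar h+\sqrt T\eta|^2}{2\sqrt T}\Big]. \tag{13}$$

By Lemma B with $\tau=\sqrt T$, the value of (13) at $y^\eta$ is at most $\Gamma\log T+C$. Since (13) dominates $\mathbb EL(y)$, Theorem 1 follows. ∎

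### A.2 Theorem 2

*The decision rule.* A *grid decision* is nonanticipating, constant between finitely many fixed dates $0=t_0<t_1<\cdots$, and valued in a fixed finite set.

The decisions $y^\theta$ are affine in $\theta$ and continuous in $t$ as maps into $L^4$. Sampling, truncating and rounding therefore approximate them in $L^4(dt\otimes d\mathbb P)$, uniformly in $\theta$. The functional (13) is uniformly continuous on bounded subsets of that space. So there is one grid on which the minimum of (13) is at most $\Gamma\log T+C$ for all $\eta$.

Backward induction over the finitely many actions gives a minimizer that is a Borel function of $\eta$ and the values of $m$ at the grid dates so far. The mechanism applies this rule to reports. Coefficients are reported at time zero, and $m_{t_l}$ is reported at each date $t_l$. Reports at the same date are simultaneous. They are required to be square integrable, so that objectives are defined.

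*The compensation.* Let $X_i$ be follower $i$'s payoff in (2) with $c_i=-\Psi/n$, in which the loss on $[t_l,t_{l+1})$ is replaced by its conditional expectation given $m_{i,t_l}$ and the position. Regard $X_i$ as a function of the reports. By the Markov property, it has the correct expectation whenever $i$ is truthful.

List the reports by date, and within a date by follower. For each initial segment of the list, let $V_i$ be the expectation of $X_i$ when the remaining reports are drawn from the priors and transition kernels. Write $V_i^0$ for its value at the empty segment.

Following Csóka (2021), whenever a report is processed, every other follower $i$ pays the reporter the resulting increment of $V_i$. Each follower also pays $\Psi/n$ and receives a constant $\chi$. The side payments sum to zero.

By telescoping, $X_i$ plus the side payments received by $i$ equals

$$V_i^0+\sum_{\text{reports of }i}\ \sum_{i'=1}^n(\text{increment of }V_{i'}).$$

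If $i$ is truthful, each of these increments has conditional mean zero, whatever the others do. This is because $i$'s new information follows its prior or transition kernel, given all earlier entries of the list.

Thus every truthful follower outside a group $S$ has expected objective $V_i^0+\chi$, for every $\eta_S$ and every strategy of $S$. The group receives the total objective minus a constant. Truthful reporting maximizes the total objective for every $\eta$, so the mechanism is IC for $S$. A sufficiently large $\chi$ gives IR. ∎

### A.3 Theorem 3

All expectations are conditional on $\eta_S$. Put

$$X:=\int_0^T\Big(y_{S,t}\cdot m_{S,t}-\frac12|y_{S,t}|^2\Big)dt-\eta_S\cdot\delta_S+\sum_{i\in S}c_i,\qquad U(\eta_S):=\mathbb EX .$$

The group's objective is $U$ minus the constant $\frac12\mathbb E\int_0^T|m_{S,t}|^2dt$. Since the group may behave as if it had other coefficients, IC gives

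$$U(\eta_S')\ge U(\eta_S)-(\eta_S'-\eta_S)\cdot D(\eta_S). \tag{14}$$

Hence $D_j$ is nonincreasing in $\eta_j$. Write $U^\pm$ and $D_j^\pm$ for the values at $\eta_S\pm\Delta e_j$, where $\Delta>0$. Then (14) also gives

$$U^++U^--2U\le\Delta(D_j^--D_j^+). \tag{15}$$

*Step 1: two misreports.* Write $dN_t=\phi_t\cdot dW_t$, where $\phi_t$ vanishes outside the coordinates in $S$ and after stopping. For $|\epsilon|\le\frac12$, define the probability measure $\mathbb Q^\epsilon:=(1+\epsilon N_T)\mathbb P$. By Girsanov's theorem,

$$W_t^\epsilon:=W_t-\int_0^t\frac{\epsilon\phi_u}{1+\epsilon N_u}\,du$$

is a Wiener process under $\mathbb Q^\epsilon$, and the law of $(\eta,\zeta,m_0)$ is unchanged. Therefore, under $\mathbb Q^\epsilon$, the process

$$m_t^\epsilon:=m_t-\int_0^te^{-\beta(t-u)}\Sigma\,\frac{\epsilon\phi_u}{1+\epsilon N_u}\,du \tag{16}$$

has the true law of the rational decisions and is independent of $(\eta,\zeta)$. It agrees with $m$ outside $S$.

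Until stopping, $(m_S,N)$ solves a stochastic differential equation driven by $W_S^\epsilon$ with locally Lipschitz coefficients. Afterwards the equation is linear. By strong existence and pathwise uniqueness, $m_S$ is a nonanticipating function of $m_S^\epsilon$.

So a group whose true data are $(\eta_S-\Delta e_j,m_S^\epsilon)$ can behave as if they were $(\eta_S,m_S)$. IC yields

$$U^-\ge\mathbb E[(1+\epsilon N_T)(X+\Delta\delta_j)]+R(\epsilon),\qquad R(\epsilon):=\mathbb E\Big[(1+\epsilon N_T)\int_0^Ty_t\cdot(m_t^\epsilon-m_t)\,dt\Big].$$

Add the same inequality for $(-\Delta,-\epsilon)$. The terms containing $N_TX$ cancel. With $q:=\mathbb E[N_T\delta_j]$, we obtain

$$U^++U^--2U\ge2\epsilon\Delta q+R(\epsilon)+R(-\epsilon). \tag{17}$$

*Step 2: the remainder.* Since $y$ is nonanticipating, $N_T$ may be replaced by $N_t$ inside the time integral defining $R$. Substituting (16) gives

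$$R(\epsilon)+R(-\epsilon)=-2\epsilon^2\,\mathbb E\int_0^T\!\!\int_0^t\big(y_t\cdot e^{-\beta(t-u)}\Sigma\phi_u\big)\frac{N_t-N_u}{1-\epsilon^2N_u^2}\,du\,dt .$$

For $u\le t$ we have $\|\phi_u\|_4\le Cw_t$ and $\|N_t-N_u\|_4\le Cw_t\sqrt{t-u}$. Hölder's inequality therefore gives

$$|R(\epsilon)+R(-\epsilon)|\le C\epsilon^2\int_0^Tw_t^2\|y_t\|_2\,dt\le K_1\epsilon^2,\qquad K_1:=\frac C\tau\Big(1+\sqrt{\ell/\tau}\Big).$$

The last step uses $\|y_t\|_2\le C+\|y_t-m_t\|_2$ and $\int_0^Tw_t^4dt\le\tau^{-3}$.

*Step 3: the limit.* Combine (15) and (17) with $\epsilon=\Delta q/K_1$. Dividing by $\Delta^2$ and letting $\Delta\to0$ gives $q^2/K_1\le2|\partial_jD_j|$, which is (5). ∎

### A.4 Theorem 4

Fix $a\in(0,\frac12]$ and let $T^a\le\tau\le T$. For $S\in\mathscr P$, let

$$M_{S,t}:=\int_0^tw_uB_S^{-1}G_{h^S}(m_{S,u})\,dW_{S,u}.$$

Let $N_j$ be the coordinate $M_j$, stopped when its absolute value reaches $1/\log T$. For a decision $y$ and a deviation $j$ belonging to $S$, define

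$$z_j:=\frac{\mathbb E[\delta_j(y)\mid\eta_S]-T\bar h_j}{\sqrt T},\qquad q_j:=\mathbb E[N_{j,T}\,\delta_j(y)\mid\eta_S].$$

Let $I_S$ be the indicator of the event $\mathbb E[L(y)\mid\eta_S]\le\log^2T$. The next lemma is a martingale duality bound, in the spirit of Brown, Smith and Sun (2010). It does not use IC.

**Lemma C.** *There are $\varepsilon>0$ and $C=C(a)$ such that every square-integrable nonanticipating decision satisfies*

$$\Big(1+\frac C{\log T}\Big)\mathbb EL(y)\ge\sum_{S\in\mathscr P}\mathbb E\Big[I_S\Big(\frac12\operatorname{tr}(B_S^{-1}A_S)\log\frac T\tau+\sum_j(\varepsilon z_j^2-q_j)\Big)\Big]-C,$$

*where the inner sum runs over the deviations belonging to $S$.*

*Proof.* Define the martingale $\Lambda$ by

$$\Lambda_{S,t}:=I_S\big(N_{S,t}-2\varepsilon z_S/\sqrt T\big).$$

By (8), $I_S|z_S|\le C\log T$, so $|\Lambda_t|\le C/\log T$. From (7), by completing the square,

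$$\tfrac12(1+K|\Lambda_t|)\,|y_t-m_t|^2\ge\Lambda_t\cdot(h(m_t)-h(y_t))-\tfrac12|J^\top\Lambda_t|^2 .$$

Integrating and using the martingale property gives

$$\Big(1+\frac C{\log T}\Big)\mathbb EL(y)\ge\mathbb E[\Lambda_T\cdot(\delta(m)-\delta(y))]-\frac12\mathbb E\int_0^T|J^\top\Lambda_t|^2dt. \tag{18}$$

Given $\eta_S$, the contribution of $S$ to the first term on the right is

$$I_S\Big(2\varepsilon|z_S|^2-\sum_jq_j+\mathbb E[N_{S,T}\cdot\delta_S(m)]\Big).$$

By (10), stopping has probability at most $C_p(T^{-a/2}\log T)^p$ for every $p$. Hence $\|\sup_t|M_t-N_t|\|_4=O(T^{-2})$. In the terms that do not involve $\delta(y)$, we may thus replace $N$ by $M$ at a cost $O(1)$.

The martingale $M_S$ depends only on $m_S$. Conditioning on that path and applying (9) to $h^S$ gives

$$\mathbb E[M_{S,T}\cdot\delta_S(m)]=\operatorname{tr}(B_S^{-1}A_S)\log(T/\tau)+O(1).$$

For the last term of (18), condition on $\eta$ and apply (11). Different groups use different Wiener processes, so $\mathbb E[HH^\top]$ is block diagonal with blocks $I_SB_S^{-1}A_SB_S^{-1}$. Thus

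$$\mathbb E\int_0^T|J^\top\Lambda_t|^2dt\le\sum_S\mathbb E\Big[I_S\Big(\operatorname{tr}(B_S^{-1}A_S)\log\frac T\tau+C\varepsilon^2|z_S|^2\Big)\Big]+C .$$

Substitute into (18) and choose $\varepsilon$ so that $C\varepsilon^2\le\varepsilon$. ∎

To prove the theorem, take $\tau=\sqrt T$. We may assume $\mathcal L\le\Gamma_{\mathscr P}\log T$. Markov's inequality then gives $\mathbb EI_S\ge1-C/\log T$.

Theorem 3 shows that $z_j$ is nonincreasing in $\eta_j$, and that almost everywhere on $\{I_S=1\}$,

$$|q_j|\le C\sqrt{|\partial_jz_j|}\le\varepsilon(1+z_j^2)+C\,\frac{|\partial_jz_j|}{1+z_j^2}.$$

The last fraction is the absolute derivative of the monotone function $\arctan z_j$, so its integral over $\eta_j$ is at most $\pi$. Since $\eta_j$ has a bounded density and is independent of the other coefficients, the fraction has bounded expectation. Lemma C now gives $\mathcal L\ge\Gamma_{\mathscr P}\log T-C$.

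The partition with one group and Theorem 2 together give the formula for $\mathcal L_T^*$. ∎

### A.5 Theorem 5

*Part 1.* Here $B=\bar m^2+s^2$, and

$$\operatorname{Cov}(h(m_0),h(m_t))=\bar m^2s^2e^{-\beta|t|}+\tfrac12s^4e^{-2\beta|t|}.$$

Integrating over $t\in\mathbb R$ gives $A=(4\bar m^2s^2+s^4)/(2\beta)$.

*Part 2.* Write $h_j(y)=\frac12y^\top Q_jy$ with $Q_j$ symmetric. Gaussian moment formulas give

$$B_{jl}=s^2\operatorname{tr}(Q_jQ_l),\qquad A_{jl}=\frac{s^4}{2\beta}\operatorname{tr}(Q_jQ_l).$$

So $B^{-1}A$ is $s^2/(2\beta)$ times the identity. For (3), $B_{\{i\}}=s^2(1+\sum_lP_{il}^2)^2$, and $h^{\{i\}}$ is $m_i^2/2$ plus a constant. Hence $A_{\{i\}}=s^4/(2\beta)$. Finally, $\sum_lP_{il}^2\le1$.

*Part 3.* Give functions modulo constants the inner product $\mathbb E[g_1'(m_0)g_2'(m_0)]$. The Hermite polynomial of degree $l\ge1$ and unit variance has squared norm $l/s^2$ and long-run variance $2/(\beta l)$. These polynomials are complete, and orthogonal for both forms.

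Long-run covariance is therefore a positive operator with eigenvalues $2s^2/(\beta l^2)$ and trace $\pi^2s^2/(3\beta)$. The number $4\Gamma$ is the trace of its compression to the span of the $h_j$, so it is at most the full trace. Smooth compactly supported functions are dense, so the full trace is approached. ∎

### A.6 Theorem 6

*Part 1.* Condition on $m_0$, and put $b:=\mathbb E[\delta(m)\mid m_0]$. Every menu item must have $u<1+\eta$, since otherwise the follower's objective is unbounded. With $e:=\eta-u$, the optimal decision is $y=m/(1+e)$. Its value is $b/(1+e)-b+v$, and its loss is $be^2/(1+e)^2$.

The value has a strictly negative cross derivative in $(\eta,u)$. Hence every selection of optimal $u$ is nonincreasing in $\eta$, and $e$ increases at least at unit rate. Let $e_0:=1/(4\sup f)$, where $f$ is the density of $\eta$. Then $|e|\ge e_0$ with probability at least $\frac12$, so

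$$\mathcal L\ge\frac{T\bar h\,e_0^2}{2(1+e_0)^2}.$$

*Part 2.* We may assume $\mathcal L\le2\Gamma\log T$, so that $\mathbb EI\ge1-C/\log T$. With constant compensation, IC for the lowest coefficient $\underline\eta$ gives

$$\underline\eta\,\big(D(\underline\eta)-D(\eta)\big)\le\ell(\eta)-\ell(\underline\eta)\le\ell(\eta).$$

Since $D$ is nonincreasing, $\int I|D'|\,d\eta\le\log^2T/\underline\eta$.

Take $\tau=T^a$. Theorem 3 gives $\mathbb E[Iq^2]\le C(a)T^{-a}\log^2T$. Lemma C then gives $\mathcal L\ge2\Gamma(1-a)\log T-C(a)$. The claim follows because $a>0$ can be arbitrarily small. ∎

### A.7 Theorem 7

Choose $\kappa_0\le\frac12$ so that $\omega\le\underline\eta/2$ and $\omega'\le\frac12$. Put $\tau:=\sqrt T+\kappa T$. Let $U(\eta)$ be the follower's objective and $D(\eta):=\mathbb E[\delta(y)\mid\eta]$. The outside option is $\bar U(\eta)=-T\bar h\eta/(1+\eta)$.

*Reduction.* By (14), $U(\eta)=U(\bar\eta)+\int_\eta^{\bar\eta}D$. Hence $\mathbb Ec=U(\bar\eta)+\mathbb E[L+\varphi\delta]$, and

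$$\mathcal L+\kappa\,\mathbb Ec=(1+\kappa)\,\mathbb E[L(y)+\omega\delta(y)]+\kappa U(\bar\eta).$$

For the rescaled decision $\hat y:=(1+\omega)y$,

$$L(y)+\omega\delta(y)=\frac{L(\hat y)+\omega\delta(m)}{1+\omega}. \tag{19}$$

So $\mathcal L+\kappa\,\mathbb Ec$ equals the first term of (6) plus

$$\kappa\big(U(\bar\eta)-\bar U(\bar\eta)\big)+\mathbb E\Big[\frac{1+\kappa}{1+\omega}L(\hat y)\Big].$$

The weight is $1+O(\kappa)$, and $\kappa\log(T/\tau)=O(1)$. Also $\log(T/\tau)=\log\min\{\sqrt T,1/\kappa\}+O(1)$. It suffices to prove that $\mathbb EL(\hat y)\ge2\Gamma\log(T/\tau)-C$, and to attain this up to a constant with IR binding at $\bar\eta$.

*Lower bound.* We may assume $\mathbb EL(\hat y)\le\Gamma\log T$. Put

$$d:=\frac{T\bar h}{(1+\omega)^2},\qquad z:=\frac{D-d}{\sqrt T}.$$

Apply Lemma C to $\hat y$, and call the quantities in it $\hat z$, $\hat q$ and $I$. Then $\hat z=(1+\omega)^2z$ and $\mathbb EI\ge1-C/\log T$.

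On $\{I=1\}$ we have $\mathbb E[L(y)\mid\eta]\le C(\log^2T+\kappa^2T)\le C\tau$. Since $\delta(\hat y)=(1+\omega)^2\delta(y)$, Theorem 3 applied to $y$ gives

$$|\hat q|\le C\sqrt{|D'|/\tau}\le\varepsilon(1+z^2)+\frac{C|D'|}{\tau(1+z^2)}.$$

The function $z$ is the sum of a nonincreasing function and a $C^1$ function. So $\arctan z$ becomes nonincreasing after subtracting a suitable linear function, which implies $-\int(\arctan z)'d\eta\le\pi$. Using $|D'|=-\sqrt Tz'-d'$, we get

$$\int\frac{|D'|}{1+z^2}\,d\eta\le\pi\sqrt T+\int|d'|\,d\eta\le C\tau .$$

As $\hat z^2\ge z^2$, Lemma C gives the lower bound.

*Upper bound.* The function $d_*(\eta):=d(\eta)-\sqrt T\eta$ satisfies $-d_*'\ge\tau/C$. Define $\Theta$, up to an additive constant, by

$$\Theta'(d_*(\eta))=\eta-\omega(\eta),$$

extending $\Theta'$ by constants outside the range of $d_*$. Then $\Theta$ is concave, and $\Theta'$ is Lipschitz with constant $C/\tau$. Offer the compensation $c=\Theta(\delta(y))$.

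By (19), up to a constant the follower minimizes

$$\mathbb E\Big[\frac{L(\hat y)}{1+\omega}+\Psi_\eta(\delta(y))\Big],$$

where $\Psi_\eta(\delta)$ is $(\eta-\omega)\delta-\Theta(\delta)$ minus its minimum. That minimum is attained at $d_*(\eta)$, so

$$0\le\Psi_\eta(\delta)\le C(\delta-d_*(\eta))^2/\tau .$$

Take $\hat y=y^\theta$ from Lemma B, with $\theta=(1+\omega)^2\eta$. This decision has $\mathbb E\Psi_\eta\le C$. Restrict the follower to a fine grid as in Section A.2, so that an optimal response exists. Comparing the two decisions shows that the response satisfies

$$\mathbb E[L(\hat y)\mid\eta]\le2\Gamma\log(T/\tau)+C\qquad\text{for every }\eta.$$

Finally, (8) gives $D=d+O(\sqrt{T\log T})$. Since $\omega\le\underline\eta/2$, for large $T$ we have $D\ge T\bar h/(1+\eta)^2=-\bar U'$. Thus $U-\bar U$ is nonincreasing. Choosing the constant in $\Theta$ so that $U(\bar\eta)=\bar U(\bar\eta)$ gives IR for every $\eta$. ∎
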